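# A Square-Root Law for Partitions with Random Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based error bounds measure a data distribution by the sum $\sum_i p_i^2$ of the squared masses of $K$ regions. This sum is $1/K$ for an ideal partition, but the regions used in practice are often Voronoi cells of random centroids. We determine its worst case over all Gaussian distributions, with no restriction on dimension or covariance. For centroids sampled from the data distribution, the worst expected value is $(0.845\ldots+o(1))K^{-1/2}(\ln K)^{-1/4}$, and we characterize the spectra that attain it.

Taking each centroid to be the midpoint of two samples improves the exponent from $1/2$ to $2/3$. Averaging more samples does not improve it further. We also find the exact exponents for all power sums of order above one and for the largest cell. Polynomial decay extends to independent log-concave coordinates, but fails for a mixture of two Gaussians.

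## 1 Introduction

Let a partition of the input space have regions of masses $p_1,\dots,p_K$. Than and Phan (2025) use $\sum_ip_i^2$ as the *distributional complexity* in their error bounds for trained networks. They derive a convergence rate from a partition with equal masses. Two of the three partitions in their experiments, however, are Voronoi diagrams of random centroids. They observe that the sum tends to fall as $K$ grows, but give no rate for such partitions.

Existing theory covers two extremes. In fixed dimension, cells have mass of order $1/K$ as $K\to\infty$ (Devroye et al., 2017). If the coordinates are i.i.d. and the dimension tends to infinity first, a vanishing fraction of the centroids attracts most of the mass (Newman and Rinott, 1985). Neither result covers a spectrum with many scales, where the centroids resolve some directions finely and others hardly at all. This suggests the following question.

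**How small is the distributional complexity of $K$ random centroids guaranteed to be, whatever the dimension and covariance of the data?**

We make three contributions.

- *First*, we answer the question for Gaussian data, including the leading constant. The worst case occurs exactly when an effective dimension grows faster than $\ln^3K$.
- *Second*, we show that midpoints of pairs of samples have a polynomially better guarantee. Their exponent is the best among averages of any fixed number of samples.
- *Third*, we determine the worst-case exponent $2-\sqrt3$ of the largest cell, and prove a dimension-free polynomial bound beyond the Gaussian case.

| Work | Data | Dimension | Conclusion |
|---|---|---|---|
| Devroye et al. (2017) | any density | fixed | cell masses of order $1/K$ |
| Newman and Rinott (1985) | i.i.d. coordinates | infinite first | most cells are much lighter than $1/K$ |
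| Theorem 1 | any Gaussian | arbitrary | exact worst-case asymptotics |
| Theorem 3 | independent log-concave coordinates | arbitrary | $\mathbb E\sum_ip_i^2\le CK^{-c}$ |

*Organization:* Section 2 states the bounds, Section 3 gives consequences, and Section 4 concludes. The proofs are in Appendices A and B, and earlier work is discussed in Appendix C.

## 2 Complexity bounds

*Notations:* The data $X$ have distribution $P$ on $\mathbb R^d$. The centroids $W_1,\dots,W_K$ are independent copies of a vector $W$. Region $\mathcal Z_i$ consists of the points nearest to $W_i$, and $p_i=P(\mathcal Z_i)$. We write
$$\mathrm{Col}_K=\mathbb E\sum_{i=1}^Kp_i^2,$$
which is the probability that two independent data points share a region. The letters $c,C$ denote positive constants that never depend on $K$, $d$ or $P$.

### 2.1 Sharp bound

Let $X\sim N(0,\Sigma)$ and $W\sim N(0,\Sigma/m)$, with $\Sigma$ positive definite. For an integer $m$, each centroid is the average of $m$ fresh samples. Values $m<1$ describe centroids that are more dispersed than the data. A common nonzero mean would change nothing. Put
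$$d_{\rm eff}(\Sigma)=(\operatorname{tr}\Sigma^2)^3/(\operatorname{tr}\Sigma^3)^2 .$$

**Theorem 1.** *Fix $0<m\le2$. Let $\rho=1/(2m+1)$, $q=1/(1+\rho)$ and*
$$\Lambda_K=\frac{\left(\int_0^\infty u^{q-1}e^{-u}du\right)^2}{\sqrt{1-\rho^2}}\;K^{-\frac m{m+1}}\,(4\pi\ln K)^{-\frac1{2m+2}}.$$
*Then, as $K\to\infty$,*
$$\sup_{d,\Sigma}\mathrm{Col}_K=(1+o(1))\Lambda_K .$$
*A sequence of covariances $\Sigma_K$ satisfies $\mathrm{Col}_K/\Lambda_K\to1$ if and only if $d_{\rm eff}(\Sigma_K)/\ln^3K\to\infty$.*

The theorem has three immediate implications.

- *Square-root law:* For $m=1$, $\Lambda_K\approx0.846\,K^{-1/2}(\ln K)^{-1/4}$. Thus $K$ sampled centroids always do about as well as $\sqrt K$ equal regions, and sometimes no better.
- *Midpoints:* For $m=2$, $\Lambda_K\approx0.853\,K^{-2/3}(\ln K)^{-1/6}$. This gain needs no optimization and no knowledge of $\Sigma$.
- *Role of the spectrum:* No mixture of scales is asymptotically worse than isotropic data in dimension $d\gg\ln^3K$.

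The exponent $m/(m+1)$ suggests averaging many samples. This fails in low dimension, where the centroids no longer reach the tails of the data.

**Corollary 1.** *For every fixed $m>0$, $\sup_{d,\Sigma}\mathrm{Col}_K\ge K^{-2/m-o(1)}$. Hence the best worst-case exponent over integers $m\ge1$ is $2/3$, and $m=2$ attains it.*

*Proof sketch for Theorem 1 and main idea.* The nearest centroid to $x$ almost always lies in the ball around $x$ of $W$-probability $3\ln K/K$. We dominate the indicator of this ball by a multiple of
$$L_s(x,w)=\frac{e^{-s|x-w|^2}}{\mathbb E\,e^{-s|x-W|^2}},$$
losing only logarithmic factors. The problem then reduces to the mixed moment
$$\Phi_{q,r}(s)=\mathbb E_W\big[(\mathbb E_XL_s(X,W)^q)^r\big],$$
which factorizes over coordinates. The key fact is that, at the critical $q$, **every factor is at most one, at every scale**. Moreover, the product is negligible unless the spectrum is flat enough for a local limit theorem, which then gives the constant.

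### 2.2 Other moments and other distributions

**Theorem 2.** *Let $m=1$. For every fixed $r>1$,*
$$\sup_{d,\Sigma}\mathbb E\sum_ip_i^r=K^{-\frac{2(r-1)}{r+2}+o(1)}.$$
*Moreover, $\sup_{d,\Sigma}\mathbb E\max_ip_i=K^{-(2-\sqrt3)+o(1)}$.*

**Theorem 3.** *Let $P$ have independent coordinates with arbitrary log-concave densities, and let $W\sim P$. Then $\mathrm{Col}_K\le CK^{-c}$ for absolute constants $c,C>0$. No such bound holds with $c>1/5$.*

**Remark 1 (Mixtures).** Some structural assumption is needed. Let $P$ be the equal mixture of the laws of $(Y,0)$ and $(0,Z)$, where $Y\sim N(0,1)$ and $Z\sim N(0,I_d)$. Fix $K$ and let $d\to\infty$. A typical point $(0,z)$ is at squared distance about $d$ from centroids of the first kind and about $2d$ from the others. All typical points of this form therefore choose the centroid $(y,0)$ with the smallest $|y|$. Hence $\liminf_d\mathrm{Col}_K\ge(1-2^{-K})/4$.

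## 3 Consequences

**The uncertainty term:** Theorem 1 of Than and Phan (2025) contains a term of order $(1/n+\sum_ip_i^2)^{1/2}$, where $n$ is the sample size. For $n\ge K$, equal masses make it of order $K^{-1/2}$. For Gaussian data, its worst root mean square is $K^{-1/4+o(1)}$ with sampled centroids and $K^{-1/3+o(1)}$ with midpoints.

**Remark 2.** Our results concern the partition and do not certify trained models. In fact, that theorem fails as stated for models that depend on the sample. Take inputs uniform on $[0,1]$, label $1$ everywhere, and a model that outputs $1$ only on its training inputs. Its training error is $0$ and its true error is $1$. With 200 equal intervals and the ImageNet parameters of that paper, the claimed bound is below $1/4$. The proof there treats the sample as i.i.d. after conditioning on the trained model.

**Similarity search:** Cluster pruning (Chierichetti et al., 2007) compares a query with $K$ random leaders and then scans the region of the nearest one. For $N$ independent database points, the expected number of comparisons is $K+N\,\mathrm{Col}_K$. Equal regions would give $O(\sqrt N)$. By Theorem 1, the best guarantee valid for all Gaussian data is $N^{2/3+o(1)}$. Midpoint leaders reduce it to $N^{3/5+o(1)}$. These statements concern cost only, not recall.

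## 4 Conclusion and Discussion

Random centroids reduce the distributional complexity of every Gaussian at a polynomial rate. The worst-case rate is slower than that of equal regions, and pairwise averaging recovers part of the loss.

The results have limitations. Theorem 1 is asymptotic in $K$. Our centroids match the data up to scale, whereas the baseline of Than and Phan draws them from a fixed cube. We have not determined the best exponent in Theorem 3.

We also leave open whether Theorem 3 holds for all log-concave distributions. By Lemma 9, an exponent $c$ would imply the thin-shell inequality $\operatorname{Var}|Y|^2\le2(1/c-1)k$ for isotropic log-concave $Y\in\mathbb R^k$. The value $c=1/5$ would recover the sharp bound $8k$ (see Letwin, 2026).

## References

- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Bazinet, M., Zantedeschi, V. and Germain, P. (2026). Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128.
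- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chierichetti, F., Panconesi, A., Raghavan, P., Sozio, M., Tiberi, A. and Upfal, E. (2007). Finding near neighbors through cluster pruning. *PODS*.
- Conroy, J., Daneshvaramoli, M., Musco, C., Musco, C. and Spalding-Jamieson, J. (2026). Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.
- de Klerk, E., Pasechnik, D. V. and Warners, J. P. (2004). On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. *J. Comb. Optim.* 8.
- Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.
- Devroye, L., Györfi, L., Lugosi, G. and Walk, H. (2017). On the measure of Voronoi cells. *J. Appl. Probab.* 54.
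- Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Newman, C. M. and Rinott, Y. (1985). Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions. *Adv. Appl. Probab.* 17.
- Newman, C. M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.* 15.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11.
- Tavenard, R., Amsaleg, L. and Jégou, H. (2010). Balancing clusters to reduce response time variability in large scale image search. arXiv:1009.4739.
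- Than, K. and Phan, D. (2025). Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325.

## A Proofs for main results

Throughout, $K$ is large and $R=\ln K$. Constants may depend on $m$ and $r$. The vectors $X,X',W$ are independent with $X'\sim P$, and a prime on a function means that $X'$ replaces $X$. We abbreviate $\Phi_q=\Phi_{q,2}=\mathbb E(L_sL_s')^q$.

### A.1 Reduction to the mixed moment

In all three theorems, $X$ and $W$ may be taken centered, with independent log-concave coordinates. Let $\lambda_j=\operatorname{Var}X_j$, $\sigma^2=\sum_j\lambda_j^2$ and $\sigma_x^2=\operatorname{Var}|x-W|^2$.

A log-concave variable $Y$ of variance one has density at most one and universally bounded central moments (Lovász and Vempala, 2007). In particular, $\Pr(|(x-Y)^2-u|\le\eta)\le2\sqrt{2\eta}$ for all $x,u$, so $\operatorname{Var}(x-Y)^2\ge c$. Summing over coordinates gives $\sigma_x\ge c\sigma$ for every $x$, and the moment bounds give $\mathbb E\sigma_X^2\le C\sigma^2$. Thus $\mathcal X_0=\{x:\sigma_x\le K^2\sigma\}$ has mass at least $1-K^{-3}$.

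Let $B_x$ be the ball centered at $x$ with $\Pr(W\in B_x)=3R/K$. Apply Lemma 4, and take a geometric grid $\mathcal S$ of ratio $1+1/R$ covering $[K^{-C}/\sigma,K^C/\sigma]$. It has $O(R^2)$ points, and every $x\in\mathcal X_0$ has some $s(x)\in\mathcal S$ with
$$L_{s(x)}(x,w)\ge K/(23R^2)\qquad\text{for all }w\in B_x. \tag{1}$$

Define $h_s(w)=\Pr(X\in\mathcal X_0,\ s(X)=s,\ w\in B_X)$ and $h=\sum_{s\in\mathcal S}h_s$. With norms taken under the law of $W$, (1) gives, for every $q>0$,
$$\|h_s\|_r\le(23R^2/K)^q\,\Phi_{q,r}(s)^{1/r}. \tag{2}$$

If $x\in\mathcal Z_i$ and $B_x$ contains any centroid, then it contains $W_i$. So $p_i\le h(W_i)+\eta_i$, where $\eta_i$ is the mass of those $x\in\mathcal Z_i$ that lie outside $\mathcal X_0$ or whose ball contains no centroid. Since $\mathbb E\sum_i\eta_i\le2K^{-3}$,
$$\mathbb E\sum_ip_i^r\le2^{r-1}\big(K\|h\|_r^r+2K^{-3}\big).$$
Together with (2), this proves
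$$\sup_s\Phi_{q,r}(s)\le1\quad\Longrightarrow\quad\mathbb E\sum_ip_i^r\le R^CK^{1-qr}+CK^{-3}. \tag{3}$$

**Gaussian coordinates.** Write the $j$th coordinates of $X$ and $W$ as $\sqrt{\lambda_j/m}\,\xi_j$ and $\sqrt{\lambda_j/m}\,\zeta_j$, with $\xi_j\sim N(0,m)$ and $\zeta_j\sim N(0,1)$. Put $t_j=2s\lambda_j/m$. For $t>0$ define
$$y=\frac t{1+t},\qquad\chi(t)=\ln(1+t)-y,\qquad\omega(t)=\chi(t)-\frac{y^2}2=\sum_{k\ge3}\frac{y^k}k .$$
Then $\ln L_s=\sum_j\ell_{t_j}(\xi_j,\zeta_j)$, where
$$\ell_t(\xi,\zeta)=\tfrac12\ln(1+t)-\tfrac t2(\xi-\zeta)^2+\tfrac y2\xi^2. \tag{4}$$
Consequently $\Phi_{q,r}(s)=\prod_j\phi_{q,r}(t_j)$, with $\phi_{q,r}(t)=\mathbb E_\zeta(\mathbb E_\xi e^{q\ell_t})^r$.

### A.2 Proof of Theorem 1

Let $\Sigma_K$ be an arbitrary sequence. Put $v=m+\frac12$ and
$$V(s)=\sum_jy_j^2,\qquad\Omega(s)=\sum_j\omega(t_j),\qquad D(s)=\sum_j\chi(t_j)=V(s)/2+\Omega(s).$$
Call a quantity *negligible* if it is $O(R^{-A})$ for every $A$. Note that $\Lambda_K\asymp K^{1-2q}R^{q-1}$.

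Given $(X,X',W)$, let $F$ be the probability that a fresh centroid is nearer to $X$ than $W$ is. Define $F'$ likewise, and let $F_\cap$ be the probability of both events. Then
$$\mathrm{Col}_K=K\,\mathbb EJ,\qquad J=(1-F-F'+F_\cap)^{K-1}.$$
Let $H$ be the event that $X,X'\in\mathcal X_0$ and $W\in B_X\cap B_{X'}$. If $W$ misses either ball, then $J\le2K^{-3}$. Therefore
$$\mathrm{Col}_K=K\,\mathbb E[J;H]+O(K^{-2}),\qquad\Pr(H)=\|h\|_2^2. \tag{5}$$

**Step 1 – locating the relevant scales.** By (2) and Lemma 5, $K^q\|h\|_2\le R^C$. The same two results give constants $c_1<C_1$ such that $K^q\|h_s\|_2$ is negligible, uniformly in $s$, in each of three cases.

- If $\Omega(s)>\ln^2R$, use the exponent $q$ and $\Phi_q\le e^{-c\Omega}$.
- If $D(s)<c_1R$, use the exponent $q+\delta$ and $\Phi_{q+\delta}\le e^{CD}\le K^\delta$.
- If $D(s)>C_1R$, use the exponent $1/2$ and $\Phi_{1/2}\le e^{-cD}\le K^{-4}$.

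Call $s>0$ *active* if none of these cases holds. Along a subsequence with no active value, (5) gives $\mathrm{Col}_K=o(\Lambda_K)$.

Assume from now on that an active value exists. Uniformly for $\kappa$ in compact subsets of $(0,\infty)$, we have $\omega(\kappa t)\asymp\omega(t)$ and $y(\kappa t)^2=\kappa^2y(t)^2+O(\omega(t))$. Hence
$$\Omega(\kappa s)\asymp\Omega(s),\qquad V(\kappa s)=\kappa^2V(s)+O(\Omega(s)). \tag{6}$$
An active $s$ has $V(s)\asymp R$, and $V$ is continuous and increasing. So there is $s_*$ with
$$vV(s_*)=2R,\qquad\Omega(s_*)=O(\ln^2R),$$
and every active value is within a constant factor of $s_*$. Below, $y_j,V,\Omega,D,L$ refer to $s_*$.

**Step 2 – removing atypical data.** Let
$$T_1=\sum_jy_j^2\xi_j^2-mV,\qquad T_2=\sum_jy_j^3\xi_j^2,\qquad T_3=\sum_jy_j^2\xi_j\xi_j'.$$
Call $X$ *good* if $|T_1|,T_2\le R^{1/4}$. Call $(X,X')$ a *good pair* if both points are good and $|T_3|\le R^{1/4}$.

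Let $Q_s$ be the law of $(X,X',W)$ reweighted by $(L_sL_s')^q/\Phi_q(s)$. For $s\asymp s_*$, Lemma 6 shows that each $T_i$ has mean and variance $O(\sum_jy_j^3)=O(\ln^2R)$ under $Q_s$. A quadratic polynomial $T$ in Gaussian variables satisfies $\|T\|_k\le(k-1)\|T\|_2$ for $k\ge2$, by hypercontractivity. So bad pairs have negligible $Q_s$-probability.

Define $h_s^{\rm bad}$ like $h_s$, with the extra requirement that $X$ is bad. For active $s$, (1) gives
$$\|h_s^{\rm bad}\|_2^2\le(23R^2/K)^{2q}\,Q_s(X\text{ is bad}).$$
Step 1 handles the other values of $s$. Since $\Pr(H,\,X\text{ bad})\le\|h\|_2\sum_s\|h_s^{\rm bad}\|_2$, bad $X$ or $X'$ contribute $o(\Lambda_K)$ to (5).

**Step 3 – estimating $F$.** Fix a good $X$ and reweight the law of $W$ by $L(X,\cdot)$. Then $\zeta_j=y_j\xi_j+\sqrt{1-y_j}\,g_j$ with independent standard normals $g_j$, and (4) becomes
$$\ln L=\tfrac12\Big(D+\sum_jy_j^2\xi_j^2\Big)+\sum_j\Big(y_j\sqrt{1-y_j}\,\xi_jg_j-\tfrac{y_j}2(g_j^2-1)\Big).$$
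Its mean is $R+O(R^{1/4})$, and its variance is $vV+T_1-T_2=2R+O(R^{1/4})$. Its quadratic part has variance $V/2\asymp R$ and coefficients bounded by $1/2$.

By Lemma 7, its density is at most $(1+o(1))(4\pi R)^{-1/2}$, with asymptotic equality within $o(\sqrt R)$ of $R$. This is uniform over good $X$, because the lemma applies to every sequence of good points. Undoing the reweighting,
$$\Pr\nolimits_W(\ln L\ge u)=(1+o(1))\frac{e^{-u}}{\sqrt{4\pi R}}\qquad\text{for }|u-R|\le R^{1/4}.$$
Put $U=\ln L-R+\frac12\ln(4\pi R)$ and $I=[-2\ln R,\,8\ln R]$. Since $L$ decreases with $|X-W|$,
$$KF=(1+o(1))e^{-U}\qquad\text{when }X\text{ is good and }U\in I. \tag{7}$$
In particular, for good $X$, the event $W\in B_X$ forces $U\ge-2\ln R$, because it implies $KF\le3R$.

**Step 4 – computing the main term.** Let $E$ be the event that $X,X'$ are good and $U,U'\ge-2\ln R$. Steps 2 and 3 give $0\le\mathrm{Col}_K-K\mathbb E[J;E]\le o(\Lambda_K)$. Changing measure to $Q=Q_{s_*}$,
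$$K\mathbb E[J;E]=K^{1-2q}(4\pi R)^q\,\Phi_q(s_*)\,\mathbb E_Q\big[Je^{-q(U+U')};E\big]. \tag{8}$$
On $E$ the integrand is at most $R^4$, and it is at most $R^{-3}$ if $(U,U')\notin I^2$. At a cost of $o(1/R)$, we may therefore restrict the expectation to good pairs with $(U,U')\in I^2$.

For such pairs, $L,L'\ge K/R^3$. Markov's inequality for a fresh centroid $\widetilde W$, followed by a Gaussian integral, gives
$$F_\cap\le\frac{R^3}K\,\mathbb E_{\widetilde W}\sqrt{L(X,\widetilde W)L(X',\widetilde W)}=\frac{R^3}K\exp\Big(-\sum_j\frac{y_j^2(\xi_j-\xi_j')^2}{8(1-y_j)}\Big).$$
For a good pair, the sum is at least $cR$. So $KF_\cap=o(1)$, and (7) yields
$$J=\exp\big(-(1+o(1))(e^{-U}+e^{-U'})+o(1)\big).$$

By Lemma 6, under $Q$ the variables $U,U'$ have means $O(\ln^2R)$, variances $2R+O(\ln^2R)$, and correlation tending to $1/(2v)=\rho$. Up to constants, they are sums of independent Gaussian quadratic forms of bounded variance. Lemma 7 shows that their joint density on $I^2$ is $(1+o(1))/(4\pi R\sqrt{1-\rho^2})$.

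Bad pairs have negligible probability, so the expectation in (8) equals
$$\frac{1+o(1)}{4\pi R\sqrt{1-\rho^2}}\Big(\int_{\mathbb R}e^{-qu-e^{-u}}du\Big)^2.$$
Since $2q-1=m/(m+1)$ and $1-q=1/(2m+2)$, we conclude that
$$\mathrm{Col}_K=(\Phi_q(s_*)+o(1))\Lambda_K. \tag{9}$$

**Step 5 – the extremal spectra.** Lemma 5 gives $e^{-C\Omega}\le\Phi_q(s_*)\le e^{-c\Omega}$. Hence $\limsup\mathrm{Col}_K/\Lambda_K\le1$ along every sequence. The ratio tends to one exactly when active values exist for all large $K$ and $\Omega(s_*)\to0$. For every $s$,
$$\Big(\sum_jt_j^3\Big)^2=\Big(\sum_jt_j^2\Big)^3\Big/d_{\rm eff}.$$

If $\Omega(s_*)\to0$, then $\sum_jt_j^3\to0$ and $\sum_jt_j^2\asymp R$ at $s_*$. Thus $d_{\rm eff}/R^3\to\infty$.

Conversely, suppose $d_{\rm eff}/R^3\to\infty$, and choose $s$ with $\sum_jt_j^2=(c_1+C_1)R$. Then $\sum_jt_j^3\to0$, so $\Omega(s)\to0$ and $s$ is active. By (6), $\Omega(s_*)\to0$. The choice $\Sigma_K=I_K$ satisfies this condition, which proves the claim about the supremum. ∎

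### A.3 The remaining results

*Proof of Corollary 1.* Take $d=1$ and $\Sigma=1$. With probability at least $1/2$, all centroids are below $\sqrt{2R/m}$. The rightmost region then has mass at least $\Pr(X>\sqrt{2R/m})=K^{-1/m-o(1)}$. So the exponent is at most $2/3$ for $m\ge3$, and Theorem 1 covers $m=1,2$. ∎

*Proof of Theorem 2.* Lemma 5 and (3), with $q=3/(r+2)$, give the upper bound for power sums. Next, $\mathbb E\max_ip_i\le(\mathbb E\sum_ip_i^r)^{1/r}$. At $r=1+\sqrt3$, the resulting exponent $2(r-1)/(r(r+2))$ equals $2-\sqrt3$. Both lower bounds follow from Lemma 9 with $Y\sim N(0,1)$, for which $b^2=1/2$. ∎

*Proof of Theorem 3.* The mixed moment factorizes over coordinates, so Lemma 8 and (3) give the upper bound. A centered standard exponential variable has $\operatorname{Var}Y^2=8$. Lemma 9 with $b^2=2$ and $r=2$ then shows that $c\le1/5$. ∎

## B Supporting theorems and lemmas

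### B.1 Balls and likelihood ratios

We use two published facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). If $W$ is log-concave and $g$ is a polynomial of degree at most two, then $\Pr(|g(W)|\le\eta\|g(W)\|_2)\le C\sqrt\eta$ (Carbery and Wright, 2001).

**Lemma 4.** *Let $W$ have a log-concave density, and let $B$ be a ball centered at $x$ with $\Pr(W\in B)=\varepsilon\le e^{-4}$. Put $\theta=1/\ln(1/\varepsilon)$. There is $s_x$ with $c\sqrt\varepsilon\le s_x\sigma_x\le C\varepsilon^{-2}$ such that*
$$L_s(x,w)\ge\frac\theta{e^2\varepsilon}\qquad\text{for all }w\in B\text{ and }s\in[(1-2\theta)s_x,(1-\theta)s_x].$$

*Proof.* The distribution function $G$ of $|x-W|^2$ is continuous. It is log-concave because $\{(w,u):|x-w|^2\le u\}$ is convex. Write $u_\alpha$ for its $\alpha$-quantile, and let $s_x>0$ be a supergradient of $\ln G$ at $u_\varepsilon$. Then
$$G(u)\le\min\{1,\varepsilon e^{s_x(u-u_\varepsilon)}\}.$$
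Thus $|x-W|^2$ stochastically dominates $u_\varepsilon+(\ln(1/\varepsilon)-E)/s_x$, where $E$ is standard exponential. For $s=(1-\eta)s_x$ with $\theta\le\eta\le2\theta$,
$$\mathbb Ee^{-s|x-W|^2}\le e^{-su_\varepsilon}\varepsilon^{1-\eta}/\eta\le e^{-su_\varepsilon}e^2\varepsilon/\theta .$$
This proves the bound on $L_s$.

Concavity also gives
$$\frac{\ln(1/(2\varepsilon))}{u_{1/2}-u_\varepsilon}\le s_x\le\frac{\ln2}{u_\varepsilon-u_{\varepsilon/2}}.$$
The first denominator is at most $2\sigma_x/\sqrt\varepsilon$ by Chebyshev's inequality. The second is at least $c\varepsilon^2\sigma_x$ by the Carbery–Wright inequality. ∎

### B.2 One Gaussian coordinate

**Lemma 5.** *Suppose that $r=2$ and $0<m\le2$, or that $m=1$ and $r>1$. Let $q=(2m+1)/(2m+r)$. For all $t>0$,*
$$-C\omega(t)\le\ln\phi_{q,r}(t)\le-c\,\omega(t).$$
*When $r=2$, we also have $\ln\phi_{1/2,2}\le-c\chi$, and $\ln\phi_{q+\delta,2}\le C\chi$ for some fixed $\delta>0$.*

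*Proof.* First let $q>0$ be arbitrary, and put
$$a=mq,\qquad\beta=qr-1,\qquad z=y-ay^2,\qquad A=1+\frac{at^2}{1+t}=\frac{1-z}{1-y}.$$
Gaussian integration gives
$$\mathbb E_\xi e^{q\ell_t}=(1+t)^{q/2}A^{-1/2}\exp\big(-\tfrac12qt(1-at/A)\zeta^2\big).$$
Raise this to the power $r$, integrate over $\zeta$, and use $A(1+qrt)-qrat^2=(1+t)(1+\beta z)$. Provided $1+\beta z>0$, we obtain
$$g(y):=-2\ln\phi_{q,r}=(r-1)\ln(1-z)+\ln(1+\beta z)-(r-1-\beta)\ln(1-y). \tag{10}$$

Now take the stated $q$. Then $0<\beta<r-1$ and $r\beta/(r-1-\beta)=2m=2a+\beta$. Differentiating (10),
$$g'(y)=(r-1-\beta)\left[\frac1{1-y}-\frac{(1-2ay)(1+2mz)}{(1-z)(1+\beta z)}\right],$$
where
$$(1-2ay)(1+2mz)=1+\beta z-2a^2y^2-4amyz. \tag{11}$$
As long as $z\ge0$, that is, for $y\le1/a$, this gives
$$g'(y)\ge(r-1-\beta)\Big[\frac1{1-y}-\frac1{1-z}\Big]\ge\frac{cy^2}{1-y}.$$
Integrating from $0$ yields $g\ge c\,\omega$. This covers every $y$ when $m=1$, since then $a<1$.

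In the remaining case, $r=2$, $a\le5/3$ and $\beta\le2/3$. If $z<0$, then $y>3/5$ and $z\ge-2/3$. Hence $(1-z)(1+\beta z)\ge(1-z)(1+2z/3)\ge25/27$. Since $1+t>5/2$,
$$g\ge\ln\tfrac{25}{27}+\tfrac13\ln(1+t)\ge\tfrac15\ln(1+t)\ge\tfrac15\omega .$$

In both cases, $1-z$ and $1+\beta z$ are bounded away from zero on $0\le y\le1$. So $|g|\le C(1+\ln(1+t))$. By (11), $g=O(y^3)$ near zero. Together these give $g\le C\omega$.

The two factors stay bounded away from zero when $q$ increases by a small $\delta$, and (10) is $O(y^2)$ near zero for every $q$. This gives $\ln\phi_{q+\delta,2}\le C\chi$. Finally, $\phi_{1/2,2}^{-2}=1+mt^2/(2+2t)$, whose logarithm is comparable to $\chi(t)$. ∎

**Lemma 6.** *Let $m,q$ be as in Theorem 1, and let $v=m+\frac12$. Reweight $(\xi,\xi',\zeta)$ by $e^{q(\ell_t+\ell_t')}/\phi_{q,2}(t)$. The resulting law is centered Gaussian, and uniformly in $t>0$,*
$$\mathbb E\xi^2=m+O(y^2),\qquad\mathbb E\xi\xi'=O(y^2),\qquad\mathbb E\ell_t=\tfrac v2y^2+O(\omega),$$
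$$\operatorname{Var}\ell_t=vy^2+O(y^3),\qquad\operatorname{Cov}(\ell_t,\ell_t')=\tfrac12y^2+O(y^3).$$

*Proof.* Use $z,\beta$ from the previous proof, with $r=2$. Completing squares shows that $(\xi+\xi')/\sqrt2$ and $(\xi-\xi')/\sqrt2$ are independent, with variances
$$m\frac{1+\beta y}{1+\beta z}\qquad\text{and}\qquad m\frac{1-y}{1-z}.$$
Both are $m+O(y^2)$, which proves the first two estimates. Given $(\xi,\xi')$, the variable $\zeta$ is normal with mean $qt(\xi+\xi')/(1+2qt)$ and variance $1/(1+2qt)$.

For $t\ge1$, these formulas give $\mathbb E\xi^2=O(1)$ and $t\,\mathbb E(\xi-\zeta)^2=O(1)$. By (4), $\ell_t-\frac12\ln(1+t)$ has bounded second moment. This implies the last three estimates.

For $t\le1$, they give $\mathbb E\xi\zeta=mqt+O(t^2)$ and $\mathbb E\zeta^2=1-2qt+O(t^2)$. Also,
$$\ell_t=t\big(\xi\zeta-\tfrac12(\zeta^2-1)\big)-t^2\big(\tfrac14+\tfrac12\xi^2\big)+O(t^3)(1+\xi^2).$$
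Since $q(m+1)=v$, the mean is $vt^2/2+O(t^3)$. The covariance matrix of $(\xi,\xi',\zeta)$ is $\operatorname{diag}(m,m,1)+O(t)$. So the variance is $vt^2+O(t^3)$ and the covariance is $t^2/2+O(t^3)$. ∎

### B.3 A local limit theorem

**Lemma 7.** *Let $Y_n\in\mathbb R^k$, $k\le2$, be centered vectors of polynomials of degree at most two in standard Gaussian variables. Suppose their covariances converge to a nonsingular matrix. Suppose also that, uniformly over unit vectors $e$, the quadratic part of $\langle e,Y_n\rangle$ has variance at least $c$ and operator norm $o(1)$. Then the densities of $Y_n$ converge uniformly to the corresponding normal density.*

*Proof.* After diagonalization, $\langle e,Y_n\rangle=\sum_i[\mu_i(g_i^2-1)+b_ig_i]$. The logarithm of its characteristic function is
$$\sum_i\Big[-\mathrm i\tau\mu_i-\tfrac12\ln(1-2\mathrm i\tau\mu_i)-\frac{\tau^2b_i^2}{2(1-2\mathrm i\tau\mu_i)}\Big].$$
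For fixed $\tau$, this is $-\frac12\tau^2\operatorname{Var}\langle e,Y_n\rangle+o(1)$, because $\max_i|\mu_i|\to0$.

The modulus of the characteristic function is at most $\prod_i(1+4\tau^2\mu_i^2)^{-1/4}$. For large $n$, split the indices into eight groups, each with $\sum\mu_i^2\ge c/20$. The product is then at most $(1+c\tau^2/5)^{-2}$, which is integrable as a radial function on $\mathbb R^k$. Fourier inversion and dominated convergence finish the proof. ∎

### B.4 One log-concave coordinate

**Lemma 8.** *There is an absolute $q>1/2$ such that $\Phi_q(s)\le1$ for all $s>0$, whenever $X$ and $W$ have the same log-concave density on $\mathbb R$.*

*Proof.* We may assume mean zero and variance one. By Hölder's inequality, $\ln\Phi_q$ is convex in $q$. So it suffices to prove
$$\ln\Phi_{1/2}\le-c\ln(1+s^2),\qquad\ln\Phi_{5/8}\le C\ln(1+s^2). \tag{12}$$

Write $L=L_s$ and $Z(x)=\mathbb Ee^{-s(x-W)^2}$. Divide the line into intervals $I$ of length $(1+s)^{-1/2}$, with midpoints $x_I$. On $I$ we have $Z\ge P(I)/e$. Cauchy–Schwarz with weights $1+x_I^2$ gives $\sum_I\sqrt{P(I)}\le C(1+s)^{1/4}$. Since $L\le1/Z$ and $\mathbb E_WL=1$,
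$$\mathbb EL^{3/2}\le\mathbb EZ(X)^{-1/2}\le C(1+s)^{1/4}. \tag{13}$$
As $\Phi_{5/8}\le\mathbb EL^{5/4}$, this proves the second bound in (12) for $s\ge1$.

*Small $s$.* Let $s\le1$. Jensen's inequality and $\ln Z\le Z-1$ give $0\le\ln Z(x)+s(1+x^2)\le Cs^2(1+x^4)$. Thus
$$\ln L=sM+O(s^2)(1+X^4),\qquad M=1-W^2+2XW.$$
For $\alpha\in\{1/2,5/4\}$ we have $|L^\alpha-1-\alpha\ln L|\le(1+L^\alpha)\ln^2L$. Hölder's inequality and (13) therefore yield
$$\mathbb EL^{5/4}\le1+Cs^2,\qquad\|\sqrt L-1-sM/2\|_2\le Cs^2 .$$
The first estimate completes the second bound in (12). The other gives
$$\Phi_{1/2}=1-\mathbb E\operatorname{Var}(\sqrt L\mid W)=1-s^2+O(s^3).$$
This proves the first bound for small $s$.

*Large $s$.* Since $\mathbb EL\ln L\ge0$, (13) gives $s\,\mathbb E[L(X-W)^2]\le\mathbb E\ln(1/Z)\le C\ln(2+s)$. If $|X-X'|>2\eta$, one of the two points is farther than $\eta$ from $W$. By Cauchy–Schwarz,
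$$\Phi_{1/2}\le\Pr(|X-X'|\le2\eta)+2\,\mathbb E[L;|X-W|>\eta]^{1/2}\le4\eta+\frac C\eta\sqrt{\frac{\ln(2+s)}s}.$$
Taking $\eta=s^{-1/4}$ proves the first bound for large $s$.

*Intermediate $s$.* The standardized log-concave laws form a weakly compact set. The function $\mathbb E_W\sqrt{L(x,W)L(x',W)}$ is jointly continuous in $x,x',s$ and the law. It is at most one, and strictly smaller when $x\ne x'$. Hence $\Phi_{1/2}$ is continuous and less than one. It is therefore uniformly below one on each compact range of $s$. ∎

### B.5 The high-dimensional limit

**Lemma 9.** *Let $Y\in\mathbb R^k$ have a density, mean zero, identity covariance and a finite fourth moment. Put $b^2=\operatorname{Var}|Y|^2/(4k)$. Let $X$ and $W$ each consist of $n$ independent copies of $Y$. For fixed $r>1$, as $K\to\infty$,*
$$\lim_n\mathbb E\sum_ip_i^r\ge K^{-\frac{r-1}{1+rb^2}-o(1)},\qquad\lim_n\mathbb E\max_ip_i\ge K^{-(\sqrt{1+b^2}-b)^2-o(1)}.$$

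*Proof.* With $d=nk$, the nearest centroid maximizes
$$\frac{d-|W_i|^2}{2\sqrt d}+\frac{\langle X,W_i\rangle}{\sqrt d}.$$
The first terms converge jointly to $(bG_i)$, where the $G_i$ are independent standard normals. Almost surely, the Gram matrix of the centroids divided by $d$ tends to the identity, and their largest block has norm $o(\sqrt d)$. So, given the centroids, Lindeberg's theorem makes the second terms asymptotically independent standard normals $G_i'$. This convergence is uniform over convex sets. Therefore $(p_i)$ converges in law to
$$p_i^\infty=\Pr\big(bG_i+G_i'\ge bG_j+G_j'\text{ for all }j\mid G\big).$$

With probability $1-o(1)$, all the scores $bG_j+G_j'$ are below $\sqrt{2(1+b^2)R}$. Fix $g$ with $0<bg<\sqrt{1+b^2}$. The event $G_1\ge g\sqrt{2R}$ has probability $K^{-g^2-o(1)}$, and on this event
$$\mathbb E[p_1^\infty\mid G_1]\ge K^{-(\sqrt{1+b^2}-bg)^2-o(1)}.$$
Jensen's inequality gives $\mathbb E\sum_i(p_i^\infty)^r\ge K^{1-g^2-r(\sqrt{1+b^2}-bg)^2-o(1)}$. The choice $g=rb\sqrt{1+b^2}/(1+rb^2)$ proves the first claim.

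For the second, fix $0<g<1$. With probability $1-o(1)$ over $G$, we have $\max_iG_i\ge g\sqrt{2R}$, and the conditional probability that all scores are below $\sqrt{2(1+b^2)R}$ is at least $1/2$. The index of the largest $G_i$ then has $p_i^\infty\ge K^{-(\sqrt{1+b^2}-bg)^2-o(1)}$. Let $g\uparrow1$. ∎

## C Related work

**Partition-based bounds.** The quantity studied here comes from Than and Phan (2025). Bazinet et al. (2026) report that random centroids make that bound vacuous in their experiments. In similarity search, $K\sum_ip_i^2$ is known as the imbalance factor (Tavenard et al., 2010).

**Fixed dimension.** For centroids sampled from a density, Devroye et al. (2017) show that $K^2\mathbb E[p_1^2\mid W_1=x]$ converges for almost every $x$ to a constant in $[1,2]$. Distribution-free guarantees for balanced Voronoi partitions have constants exponential in the dimension. Conroy et al. (2026) show that this is unavoidable for arbitrary point sets.

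**Hubs.** The Gaussian limit behind Lemma 9 goes back to Newman et al. (1983) and Newman and Rinott (1985). Radovanović et al. (2010) study the resulting hubs in data. The probability that two correlated Gaussian vectors have the same largest coordinate was computed asymptotically by de Klerk et al. (2004). Together, these works already yield $\Lambda_K$ for isotropic data when $d\to\infty$ first. Our contribution is the matching upper bound over all dimensions and spectra, the description of the extremal spectra, and the upper bounds in Theorems 2 and 3.

**Exponential tilting.** The ratio $L_s$ is a standard tool for random codebooks (Dembo and Kontoyiannis, 2002), and Steps 3 and 4 follow the method of Bahadur and Ranga Rao (1960). Lemma 7 is a standard Fourier argument. To our knowledge, the mixed-moment inequalities of Lemmas 5 and 8, which make these tools uniform over the spectrum, are new.
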